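\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ropt}{\rho^\star}
\newcommand{\err}{\operatorname{err}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Quadratic Optimization over Probability Measures with Bounded Borel Costs: Shattering, Discrepancy and the Limits of the SOS Hierarchy}
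\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran and Soh introduced a sum-of-squares (SOS) hierarchy for minimizing a quadratic functional of a probability measure under linear constraints. They proved convergence for continuous costs and coupling constraints, under a tightness assumption, and asked in which settings the hierarchy converges. We study this question for bounded Borel costs and countably many bounded linear constraints, lifted as in their coupling hierarchy.

We prove that the hierarchy converges under every such system of constraints, for both a cost and its negative, if and only if the cost has finite fat-shattering dimension at every scale. For couplings of Lebesgue measures, we construct a zero-one cost whose relaxed value is $0$ at every level and whose optimal value is arbitrarily close to $1$. For given marginals, convergence holds for all bounded Borel costs exactly when at most one marginal has a non-atomic part.

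We then bound the error of a given cost, in the worst case over constraints, from both sides in terms of the $\gamma_2$ norms of its submatrices. If a zero-one cost has finite VC dimension and its combinatorial discrepancy has upper growth exponent $\alpha>0$, then this error has upper exponent exactly $\alpha-1$ in the level $r$. For the hard-sphere cost on $\RR^d$, $d\geq2$, it is of order $r^{-1/2-1/(2d)}$ up to a logarithmic factor.
\end{abstract}

\section{Introduction}

This paper asks how far convex relaxations can go in minimizing a quadratic functional of a probability measure. Let $\cX\subseteq\RR^d$ be an infinite Borel set, and let $c:\cX^2\to[-1,1]$ be a Borel function. The problem is
\begin{equation}\label{eq:main}
\begin{aligned}
\ropt~:=~\inf_{\pi\in\cP(\cX)}\quad&\int_{\cX^2}c(x,y)\,d\pi(x)\,d\pi(y)\\
\mathrm{s.t.}\quad&\int_\cX h_j\,d\pi\leq b_j\qquad\forall j\in J.
\end{aligned}
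\end{equation}
Throughout, a \emph{constraint system} consists of countably many bounded Borel functions $h_j$ and numbers $b_j$ with a nonempty feasible set. An equality counts as two inequalities. We assume that $c$ is symmetric, since symmetrizing changes none of the optimal values below.

Tran and Soh \cite{TS} proposed a hierarchy of lower bounds $\rho^{(r)}$ for \eqref{eq:main}. They proved that $\rho^{(r)}\to\ropt$ when $c$ is continuous, the feasible set is a set of couplings, and a tightness condition holds. They also posed the problem of characterizing when convergence takes place. We show that the answer is governed by a notion from learning theory, and the rate by a notion from discrepancy theory.

\subsection{The hierarchy}

Let $\Pi_r$ be the set of laws $\bP$ of random tuples $(X_1,\dots,X_{2r})\in\cX^{2r}$ with the following properties.
\begin{description}
\item[(Sym)] The tuple is exchangeable.
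\item[(Mar)] The conditional law of $X_1$ given $X_2,\dots,X_{2r}$ is almost surely feasible.
\item[(PSD)] For $0\leq t\leq r$ and all bounded Borel functions $f$ and $g\geq0$,
\[
\EE\big[f(X_1,\dots,X_{r-t})\,f(X_{r-t+1},\dots,X_{2r-2t})\,g(X_{2r-2t+1},\dots,X_{2r})\big]\geq0 .
\]
\end{description}
Put $c(\bP):=\EE\,c(X_1,X_2)$ and $\rho^{(r)}:=\inf_{\bP\in\Pi_r}c(\bP)$. Then $\rho^{(r)}\leq\rho^{(r+1)}\leq\ropt$. The \emph{worst-case error} of the cost is
\[
\err_r(c):=\sup_{\text{constraint systems}}\big(\ropt-\rho^{(r)}\big).
\]

{\bf The marginal condition.} For couplings, $\Pi_r$ is exactly the set for which convergence is proved in \cite[Sections 3--4]{TS}. For general constraints, \cite[Section 1.1]{TS} only asks that the unconditional law of $X_1$ be feasible. All our lower bounds on the error apply to that weaker relaxation too. However, it cannot converge for all constraints unless the objective is convex. Indeed, if convexity fails at the midpoint of $\pi_0$ and $\pi_1$, let the constraints force $\pi=(\pi_0+\pi_1)/2$ and take $\bP=(\pi_0^{\otimes2r}+\pi_1^{\otimes2r})/2$. We therefore use (Mar) throughout.

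\subsection{The costs for which the hierarchy converges}

Let $\tau(c)$ be the supremum of the margins at which the \emph{rows} $c(x,\cdot)$ shatter arbitrarily large sets (see Section~\ref{sec:background}). Our first contribution, Theorem~\ref{thm:dichotomy}, is that
\[
\tau(c)\;\leq\;\lim_{r\to\infty}\err_r(c)\;\leq\;C\,\tau(c)
\]
for a universal constant $C$. When $\tau(c)>0$, a single system of equality constraints defeats all levels at once, for $c$ or for $-c$. The condition $\tau(c)=0$ is the one that characterizes uniform Glivenko--Cantelli classes \cite{ABCH}. The main step is to show that shattering alone lets us plant an arbitrary finite problem inside $c$.

\subsection{Coupling constraints}

Our second contribution, Theorem~\ref{thm:coupling}, shows that continuity cannot be dropped from the convergence theorem of \cite{TS}. For couplings of the Lebesgue measures on a square and an interval, there is a closed set whose indicator has $\rho^{(r)}=0$ for every $r$ and $\ropt\geq1-\varepsilon$. For general marginals, some bounded Borel cost violates convergence if and only if at least two marginals have a non-atomic part.

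\subsection{The rate of convergence}

Let $\Gamma_n(c)$ be the supremum of the $\gamma_2$ norms of the $n\times n$ submatrices of $c$. Our third contribution, Theorem~\ref{thm:rate}, bounds $\err_r(c)$ from both sides in terms of these numbers. Suppose that $c$ has finite pseudo-dimension, or is H\"older continuous on a bounded set, and that $\Gamma_n(c)\asymp n^\alpha$ with $\alpha>0$. Then
\[
r^{\alpha-1}\;\lesssim\;\err_r(c)\;\lesssim\;(r/\log r)^{\alpha-1}.
\]
The lower bound holds for each such cost individually. The upper bound does not use (PSD), so for these costs (PSD) improves the worst-case error by at most a logarithmic factor.

This result has two limits. The constraints in the lower bound depend on the cost and the level, and they are not coupling constraints. Also, when $\Gamma_n(c)\leq n^{o(1)}$, we obtain only the upper bound $r^{-1+o(1)}$.

\subsection{Examples}

{\bf Continuous costs.} If $\cX$ is compact and $c$ is continuous, then the rows are totally bounded in the uniform norm, so $\tau(c)=0$. Hence the convergence theorem of \cite{TS} for compact spaces holds for every constraint system. In contrast, $c(x,y)=\cos(xy)$ on $\RR$ has $\tau(c)=1$ by Kronecker's approximation theorem.

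{\bf Zero-one costs.} Such a cost defines the set system $\{y:c(x,y)=1\}$, $x\in\cX$. If its VC dimension is infinite, then $\err_r(c)\geq1/2$ for all $r$. If it is finite, then $\Gamma_n(c)$ has the same upper growth exponent as the discrepancy of the set system (Corollary~\ref{cor:exponent}).

{\bf Hard spheres.} The cost $\one\{|x-y|\leq1\}$ counts overlapping pairs of particles. On $\RR^d$, $d\geq2$, its worst-case error is of order $r^{-1/2-1/(2d)}$ up to a logarithmic factor (Corollary~\ref{cor:spheres}).

\subsection{Related work}

{\bf Hierarchies over couplings.} The convergence theorem of \cite{TS} gives no rate. Its proof discretizes the space and passes to the finite hierarchy, for which Tran, Nguyen and Soh \cite{TNS} obtained rates in the Gromov--Wasserstein case.

{\bf de Finetti theorems with constraints.} Without constraints, the theorem of Diaconis and Freedman \cite{DF} gives error $O(1/r)$ for every bounded cost. Our examples show that constraints change this completely. Rounding by conditioning, analyzed through entropy, comes from \cite{BRS,BH}. Berta, Borderi, Fawzi and Scholz \cite{BBFS} combined it with linear constraints, and observed that averaged constraints do not suffice. Zeiss, Ko{\ss}mann, Schwonnek and Pl\'avala \cite{ZKSP} proved an $O(r^{-1/2})$ bound for finite-dimensional convex bodies. These bounds depend on the alphabet, the dimension or the body. Ours depend only on the cost.

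{\bf Free games.} Finite games with independent questions can have large SOS integrality gaps when the alphabet grows; see Manurangsi and Raghavendra \cite{MR}, following \cite{AIM}. Lemma~\ref{lem:game} is a gap of this known kind, assembled from the work of Grigoriev \cite{Gri} and Raz \cite{Raz}. In those works the cost is designed to be hard. In Theorems~\ref{thm:dichotomy} and~\ref{thm:rate} the cost is given.

{\bf Sampling and discrepancy.} Lemma~\ref{lem:sample} rests on an estimate for random submatrices of the type proved by Rudelson and Vershynin \cite{RV}. We also use the double-sampling argument behind the $\varepsilon$-net theorem \cite{HW}, and the Gaussian measure of a cube section, as in partial coloring arguments \cite{Gia}. The link between $\gamma_2$ and discrepancy is due to Matou\v{s}ek, Nikolov and Talwar \cite{MNT}.

\subsection*{Notation}

For signed measures we write $c(\mu,\nu)=\iint c\,d\mu\,d\nu$ and $c(x,\nu)=c(\delta_x,\nu)$. The letter $C$ denotes universal constants, which may change from line to line. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the cost. Suprema of Borel functions over points of $\cX$ are universally measurable, and we replace them by almost surely equal Borel majorants when needed.

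\section{Background on shattering and factorization norms}\label{sec:background}

\subsection{Shattering}

Points $y_1,\dots,y_m$ are \emph{shattered at margin} $\tau>0$ if there are levels $s_1,\dots,s_m$ such that for every $\omega\in\{\pm1\}^m$, some $x\in\cX$ satisfies
\[
\omega_j\big(c(x,y_j)-s_j\big)\geq\tau\qquad\forall j\in[m].
\]
The \emph{fat-shattering dimension} $\operatorname{fat}(\tau)$ is the supremum of such $m$. We set $\tau(c):=\sup\{\tau>0:\operatorname{fat}(\tau)=\infty\}$, with $\sup\emptyset=0$. The \emph{pseudo-dimension} of $c$ is the VC dimension of the sets $\{(y,s):c(x,y)\geq s\}$, $x\in\cX$. It is finite for semialgebraic costs.

\begin{theorem}[{\cite[Theorem 1]{MV}}]\label{thm:MV}
For every $\mu\in\cP(\cX)$ and $0<\varepsilon<1$, any family of rows that is $\varepsilon$-separated in $L^2(\mu)$ has at most $(2/\varepsilon)^{C\operatorname{fat}(\varepsilon/C)}$ members.
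\end{theorem}

\subsection{The $\gamma_2$ norm}

For a real matrix $M$, the norm $\gamma_2(M)$ is the least value of $\max_i|u_i|\cdot\max_j|v_j|$ over all factorizations $M_{ij}=\langle u_i,v_j\rangle$. We define the nondecreasing sequence
\[
\Gamma_n=\Gamma_n(c):=\sup\big\{\gamma_2\big((c(x_i,y_j))_{i,j\leq n}\big):x_i,y_j\in\cX\big\}.
\]
Let $\|\cdot\|_*$ denote the sum of the singular values. By \cite[Theorem 9]{LSS},
\begin{equation}\label{eq:dual}
\gamma_2(M)=\max\big\{\big\|(\sqrt{p_iq_j}\,M_{ij})\big\|_*:\ p,q\text{ probability vectors}\big\}.
\end{equation}
Grothendieck's inequality gives, for every matrix $Z$ of the same size,
\begin{equation}\label{eq:groth}
\sum_{i,j}M_{ij}Z_{ij}\leq2\gamma_2(M)\max_{|a_i|,|b_j|\leq1}\sum_{i,j}a_ib_jZ_{ij}.
\end{equation}
The \emph{discrepancy} of $M$ is the minimum of $\|M\omega\|_\infty$ over sign vectors $\omega$. Its maximum over all subsets of the columns is $\operatorname{herdisc}M$. If $M$ has $m\geq2$ rows, then by \cite{MNT},
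\begin{equation}\label{eq:MNT}
\frac{\gamma_2(M)}{C\log m}\leq\operatorname{herdisc}M\leq C\sqrt{\log m}\;\gamma_2(M).
\end{equation}

\subsection{Polynomials under log-concave measures}

\begin{theorem}[{\cite[Theorem 7]{CW}}]\label{thm:CW}
There is a universal constant $C_0$ such that $\|p\|_{L^2(\nu)}\leq C_0^D\|p\|_{L^1(\nu)}$ for every log-concave probability measure $\nu$ on $\RR^k$ and every polynomial $p$ of degree at most $D$.
\end{theorem}

\section{Finite instances with a large gap}

We first record how to move a relaxed solution from one space to another. The definition of $\Pi_r$ applies equally to finite spaces.

\begin{lemma}\label{lem:transfer}
Suppose that a Markov kernel maps the feasible set of one constraint system into the feasible set of another. Then applying the kernel independently to each coordinate maps $\Pi_r$ of the first system into $\Pi_r$ of the second.
\end{lemma}

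\begin{proof}
Exchangeability is preserved. For (PSD), replace $f$ and $g$ by their averages under the kernel. Given the old and new coordinates $2,\dots,2r$, the law of the new first coordinate is the image of a feasible measure. Averaging over the old coordinates gives (Mar).
\end{proof}

A \emph{game} consists of finite sets $\cQ$ of questions and $\cA$ of answers, and a symmetric set $W\subseteq S^2$, where $S=\cQ\times\cA$. A \emph{strategy} is a probability measure $\xi$ on $S$ with uniform $\cQ$-marginal. The strategies form the feasible set of a system of equalities.

\begin{lemma}\label{lem:game}
For every $r$ and $\varepsilon>0$ there is a game in which $(\xi\otimes\xi)(W)\leq\varepsilon$ for every strategy $\xi$, while $(X_1,X_2)\in W$ almost surely under some $\bP\in\Pi_r$.
\end{lemma}

\begin{proof}
[Base game]: Let $\cQ$ be the vertex set of the complete graph on $N=12r+1$ vertices. An answer to $q$ labels the $N-1$ edges at $q$ by signs whose product is $-1$. A pair belongs to $W$ if the two labelings agree on all common edges. Suppose two maps $\cQ\to\cA$ win on all pairs of questions. They must be equal, so they define one labeling of all edges. Multiplying the vertex conditions gives $1=(-1)^N$, which is false. Thus no such maps exist.

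[A linear functional]: For an edge set $F$ and a labeling $\zeta$ of all edges, put $\chi_F(\zeta)=\prod_{e\in F}\zeta_e$. Let $\partial T$ be the edge boundary of a vertex set $T$. Following \cite{Gri}, define
\[
\ell(\chi_F)=(-1)^{|T|}\ \text{ if }F=\partial T\text{ with }|T|\leq4r,\qquad\ell(\chi_F)=0\ \text{ otherwise}.
\]
This is well defined because $\partial T$ determines $T$ up to complement. Note that
\begin{equation}\label{eq:cover}
\text{if every edge of $\partial T$ meets $U$ and $|T|+|U|<N$, then $T\subseteq U$},
\end{equation}
as one sees by joining each vertex of $T$ to a vertex outside $T\cup U$.

Let $|U|\leq4r$. For functions $\phi$ of the edges meeting $U$, expanding in characters and using \eqref{eq:cover} shows that $\ell(\phi)$ is the uniform average of $\phi\prod_{u\in U}(1-\chi_{\partial\{u\}})$. So on these functions, $\ell$ is the expectation over a random labeling that satisfies the vertex conditions on $U$.

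Now index the matrix $(\ell(\chi_F\chi_{F'}))$ by the edge sets that can be covered by $2r$ vertices. Suppose that $F\triangle F'=\partial T$ and $F'\triangle F''=\partial T'$ with $|T|,|T'|\leq4r$. Then $F\triangle F''=\partial(T\triangle T')$, and \eqref{eq:cover} gives $|T\triangle T'|\leq4r$. Hence $\ell(\chi_F\chi_{F''})=\ell(\chi_F\chi_{F'})\ell(\chi_{F'}\chi_{F''})$. The matrix is therefore block diagonal with blocks of the form $vv^\top$, and so it is positive semidefinite.

[The relaxed solution]: For a tuple $x$ of elements of $S$, let $\one_x(\zeta)$ indicate that $\zeta$ agrees with all the answers in $x$. Set $\bP(x)=N^{-2r}\ell(\one_x)$ for $x\in S^{2r}$. This is symmetric and nonnegative, and it vanishes unless $(x_1,x_2)\in W$. Summing over the first answer gives $N^{-2r}\ell(\one_{(x_2,\dots,x_{2r})})$, whatever the first question is. This gives (Mar) and, on iterating, total mass one. If $g$ is the indicator of $w\in S^{2t}$, then the expectation in (PSD) equals $N^{-2r}\ell(\phi^2)$ with $\phi=\one_w\sum_uf(u)\one_u$. Each term of $\phi$ involves the edges at $r+t\leq2r$ vertices or fewer, so $\ell(\phi^2)\geq0$.

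[Repetition]: Play $k$ copies of the game in parallel, and require a win in all of them. The law $\bP^{\otimes k}$ satisfies (Sym) and (Mar) and always wins. It satisfies (PSD) because its matrices $(\bP^{\otimes k}(u,u',w))_{u,u'}$ are Kronecker products of positive semidefinite matrices. Raz's theorem \cite{Raz} says that if a finite two-player game has value less than one, then the value of its $k$-fold repetition tends to zero. That value bounds $(\xi\otimes\xi)(W^k)$ for every strategy $\xi$, so a large $k$ suffices.
\end{proof}

\section{Convergence and non-convergence of the hierarchy}

\subsection{Main results}

\begin{theorem}\label{thm:dichotomy}
Every symmetric Borel cost $c:\cX^2\to[-1,1]$ satisfies
\[
\tau(c)\leq\lim_{r\to\infty}\err_r(c)\leq C\tau(c).
\]
If $\tau(c)>0$, then for one of the costs $c$ and $-c$ there is a single system of equality constraints with $\ropt-\rho^{(r)}\geq\tau(c)/5$ for all $r$. Consequently, the following are equivalent:
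\begin{enumerate}
\item $\operatorname{fat}(\tau)<\infty$ for every $\tau>0$;
\item $\rho^{(r)}\to\ropt$ for the cost $c$, uniformly over constraint systems;
\item $\rho^{(r)}\to\ropt$ for both $c$ and $-c$, under every constraint system.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:coupling}
Let the feasible set be the set of couplings of probability measures $\mu_1,\dots,\mu_m$ on Euclidean Borel sets.
\begin{enumerate}
\item[(a)] Let $m=2$, and let $\mu_1,\mu_2$ be the Lebesgue measures on $[0,1]^2$ and $[0,1]$. For every $\varepsilon>0$ there is a closed set $F\subseteq\cX^2$ such that the cost $\one_F$ has $\rho^{(r)}=0$ for all $r$ and $\ropt\geq1-\varepsilon$.
\item[(b)] In general, $\rho^{(r)}\to\ropt$ for every bounded Borel cost if and only if at most one $\mu_i$ is not purely atomic.
\end{enumerate}
\end{theorem}

{\bf Outline of the proof of Theorem~\ref{thm:dichotomy}.}
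\begin{itemize}
\item \textbf{Step 1.} Conditioning on half of the coordinates gives the upper bound.
\item \textbf{Step 2.} If $\tau(c)>0$, then mixtures of points reproduce any finite symmetric matrix, up to an affine map. Applied to Lemma~\ref{lem:game}, this gives the lower bound.
\item \textbf{Step 3.} We plant one game for each level, in such a way that all pairs of different games interact almost identically.
\end{itemize}

\subsection{Step 1: Rounding by conditioning}

Let $\bP\in\Pi_r$. Let $\hat\pi$ and $\hat\pi'$ be the empirical measures of the first and last $r$ coordinates. The measure $\pi=\EE[\hat\pi'\mid X_1,\dots,X_r]$ is almost surely feasible. Moreover,
\[
c(\bP)=\EE\,c(\hat\pi',\hat\pi)=\EE\,c(\pi,\hat\pi),\qquad\ropt\leq\EE\,c(\pi,\pi)=\EE\,c(\pi,\hat\pi').
\]
Swapping $X_i$ and $X_{r+i}$ preserves $\bP$. So, with independent uniform signs $\omega_i$,
\[
\ropt-c(\bP)\leq\EE\sup_xc(x,\hat\pi'-\hat\pi)=\EE\sup_x\frac1r\sum_{i=1}^r\omega_i\big(c(x,X_{r+i})-c(x,X_i)\big).
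\]
Let $C\tau(c)<\varepsilon<1$. By Theorem~\ref{thm:MV}, the rows have an $\varepsilon$-net in $L^2((\hat\pi+\hat\pi')/2)$ of size at most $N$, where $N$ depends only on $c$ and $\varepsilon$. Passing to the net costs $2\varepsilon$. The sub-Gaussian maximal inequality then gives
\[
\err_r(c)\leq2\varepsilon+2\sqrt{2\log N/r}.
\]
This proves the upper bound when $C\tau(c)<1$. Otherwise it follows from $\err_r(c)\leq2$.

\subsection{Step 2: Planting a game in the cost}

Fix $0<\tau<\tau(c)$. Start from a slightly larger margin and apply the pigeonhole principle to the levels. This gives one level $s$ at which arbitrarily large sets are shattered at margin $\tau$.

Say that $A\subseteq\cX$ \emph{shatters} $\{y_1,\dots,y_m\}$ if for every $\omega\in\{\pm1\}^m$, some $x\in A$ has $\omega_j(c(x,y_j)-s)\geq\tau$ for all $j$. Call a pair $(A,B)$ \emph{rich} if $A$ shatters arbitrarily large subsets of $B$. Thus $(\cX,\cX)$ is rich. We use the usual duality:
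\begin{equation}\label{eq:duality}
\text{if $A$ shatters a set $Y$ of size $2^m$, then $Y$ shatters a subset of $A$ of size $m$.}
\end{equation}
To see this, index $Y$ by $\{\pm1\}^m$, choose points of $A$ that realize the $m$ coordinate functions, and use the symmetry of $c$. In particular, $(A,B)$ is rich if and only if $(B,A)$ is.

\begin{lemma}\label{lem:plant}
Let $(A,B)$ be rich, let $S$ be a finite set, and let $\eta>0$. There is $\kappa\in[-1,1]$ with the following property. For every symmetric $G\in[-1,1]^{S\times S}$ there are finitely supported probability measures $\nu_i^A$ on $A$ and $\nu_i^B$ on $B$ such that the measures $\nu_i=(\nu_i^A+\nu_i^B)/2$ satisfy
\[
\Big|c(\nu_i,\nu_j)-\kappa-\frac\tau2G_{ij}\Big|\leq\eta\qquad\forall i,j\in S,
\]
and each $\nu_i$ has an atom that no other $\nu_j$ charges.
\end{lemma}

\begin{proof}
Call a finite set \emph{homogeneous} if the values of $c$ on its pairs of distinct points lie in an interval of length $\eta/2$. By Ramsey's theorem, $B$ shatters arbitrarily large homogeneous subsets of $A$. Apply \eqref{eq:duality}, and then Ramsey's theorem again. We obtain homogeneous sets $A_0\subseteq A$ and $B_0\subseteq B$ such that $A_0$ shatters $B_0$, with $B_0$ as large as we wish. Let $p$ and $q$ be values of $c$ on a pair of distinct points of $A_0$ and of $B_0$, respectively. Put $\kappa=(p+q+2s)/4$.

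Let $M=\lceil4/\eta\rceil$. Reserve disjoint sets $B_j\subseteq B_0$ of size $M$, for $j\in S$, and let $\nu_j^B$ be uniform on $B_j$. For $\omega\in\{\pm1\}^S$, consider the sign pattern that equals $\omega_j$ on $B_j$ for each $j$. Its extensions to $B_0$ are realized by distinct points of $A_0$. If $B_0$ is large enough, at least $M$ of these points lie outside $\bigcup_jB_j$. Let $\lambda_\omega$ be uniform on $M$ such points. Then
\[
\omega_j\big(c(\lambda_\omega,\nu_j^B)-s\big)\geq\tau\qquad\forall j\in S.
\]
The convex hull of the vectors $(c(\lambda_\omega,\nu_j^B)-s)_{j\in S}$ thus has support function at least $\tau\|\cdot\|_1$, so it contains $[-\tau,\tau]^S$. Hence for each $i$ there is a mixture $\nu_i^A$ of the $\lambda_\omega$ with
\[
c(\nu_i^A,\nu_j^B)=s+\tau G_{ij}\qquad\forall j\in S.
\]
All atoms of $\nu_i^A$ and $\nu_i^B$ have mass at most $1/M$. By homogeneity, $|c(\nu_i^A,\nu_j^A)-p|$ and $|c(\nu_i^B,\nu_j^B)-q|$ are at most $\eta/2+2/M\leq\eta$. Expanding $c(\nu_i,\nu_j)$ into four terms gives the estimate. The points of $B_i$ are charged only by $\nu_i$.
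\end{proof}

Take a game from Lemma~\ref{lem:game}, and apply Lemma~\ref{lem:plant} with $G=1-2\cdot\one_W$. Let the feasible set consist of the measures $\sum_i\xi_i\nu_i$, where $\xi$ is a strategy. Each $\xi_i$ is a positive multiple of the mass of one atom. So this set is cut out of $\cP(\cX)$ by finitely many linear equalities. Lemma~\ref{lem:transfer} applies to the kernel $i\mapsto\nu_i$, and we obtain
\[
\ropt\geq\kappa+\frac\tau2(1-2\varepsilon)-\eta,\qquad\rho^{(r)}\leq\kappa-\frac\tau2+\eta.
\]
Letting $\varepsilon,\eta\to0$ and $\tau\to\tau(c)$ gives $\err_r(c)\geq\tau(c)$ for every $r$.

\subsection{Step 3: Defeating all levels at once}

A feasible set that contains several planted games also contains their mixtures. We must prevent these mixtures from lowering $\ropt$. Take $\tau=\frac45\tau(c)$ and $\eta=\tau/16$.

We claim that there are ultrafilters $\cU,\cV$ on $\cX$ such that $(A,B)$ is rich for all $A\in\cU$ and $B\in\cV$. Otherwise, by compactness of the space of pairs of ultrafilters, finitely many non-rich rectangles $A\times B$ cover $\cX^2$. Their sides generate a finite partition of $\cX$ in which no pair of cells is rich. However, if $(A,B)$ is rich and $B$ is split into finitely many parts, then one part forms a rich pair with $A$. By symmetry the same holds when $A$ is split. So some pair of cells is rich, and the claim follows. Both ultrafilters are non-principal, because rich pairs consist of infinite sets.

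Define
\[
\psi(x)=\frac12\Big(\lim_{a\to\cU}c(x,a)+\lim_{b\to\cV}c(x,b)\Big),\qquad\theta=\frac12\Big(\lim_\cU\psi+\lim_\cV\psi\Big).
\]
Let $(S_n,W_n)$ be a game from Lemma~\ref{lem:game} for level $n$ and $\varepsilon=1/2$. We plant these games one after another. Let $F$ be the finite set of atoms used before stage $n$. Choose $A_n\in\cU$ and $B_n\in\cV$, disjoint from $F$, such that
\[
\Big|\frac{c(x,a)+c(x,b)}2-\psi(x)\Big|\leq\eta,\qquad\Big|\frac{\psi(a)+\psi(b)}2-\theta\Big|\leq\eta
\]
for all $x\in F$, $a\in A_n$ and $b\in B_n$. Lemma~\ref{lem:plant}, applied to $(A_n,B_n)$ and $S_n$, supplies a number $\kappa_n$. Choose a sign $\sigma_n$ with $\sigma_n\kappa_n\leq\sigma_n\theta$. Then let $\nu_i^n$ be the measures that the lemma gives for $G=\sigma_n(1-2\cdot\one_{W_n})$.

For $n'<n$, the first inequality at stage $n$ shows that $c(\nu_i^{n'},\nu_j^n)$ is within $\eta$ of $\int\psi\,d\nu_i^{n'}$. The second inequality at stage $n'$ shows that this integral is within $\eta$ of $\theta$.

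Pass to an infinite set $I$ of stages on which $\sigma_n$ has a constant value $\sigma$, and on which all $\kappa_n$ are within $\eta$ of one of them, say $\kappa$. For distinct $n,n'\in I$ we then have
\begin{align}
\sigma c(\nu_i^{n'},\nu_j^n)&\geq\sigma\theta-2\eta\geq\sigma\kappa-2\eta,\label{eq:across}\\
\Big|\sigma c(\nu_i^n,\nu_j^n)-\sigma\kappa-\frac\tau2\big(1-2\cdot\one_{W_n}(i,j)\big)\Big|&\leq2\eta.\label{eq:within}
\end{align}

Let the feasible set consist of the measures $\sum_{n\in I}w_n\sum_i\xi_i^n\nu_i^n$, where $w$ is a probability vector and each $\xi^n$ is a strategy. Different stages have disjoint supports. As in Step 2, the set is therefore described by countably many linear equalities.

Use the cost $\sigma c$. Every strategy wins with probability at most $1/2$, so \eqref{eq:across} and \eqref{eq:within} give $\ropt\geq\sigma\kappa-2\eta$. Given $r$, choose $n\in I$ with $n\geq r$. Lemma~\ref{lem:transfer} and \eqref{eq:within} give $\rho^{(r)}\leq\rho^{(n)}\leq\sigma\kappa-\tau/2+2\eta$. The gap is at least $\tau/4=\tau(c)/5$. The equivalences follow since $\tau(-c)=\tau(c)$. This proves Theorem~\ref{thm:dichotomy}.\qed

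\subsection{Proof of Theorem~\ref{thm:coupling}}

{\bf Part (a).} For $n\geq1$, take a game $(\cQ_n,\cA_n,W_n)$ from Lemma~\ref{lem:game} for level $n$ and winning probability $\varepsilon2^{-n}$. For each $n$, choose disjoint open intervals $J_{n,q}\subseteq[0,1]$ of length $1/|\cQ_n|$, for $q\in\cQ_n$. Choose nonempty open arcs $I_{n,a}\subseteq\RR/\ZZ$, pairwise disjoint over all $n$ and $a\in\cA_n$, and points $e_{n,a}\in I_{n,a}$. Define
\[
U^n_{(q,a)}=\big\{((y,w),z)\in[0,1]^2\times[0,1]:\ y\in J_{n,q},\ z-w\in I_{n,a}\ (\mathrm{mod}\ 1)\big\}.
\]
These sets are relatively open and pairwise disjoint. Let $F$ be the complement of
\[
W=\bigcup_n\bigcup_{(i,j)\in W_n}U^n_i\times U^n_j.
\]
Every coupling $\pi$ has $\sum_a\pi(U^n_{(q,a)})\leq1/|\cQ_n|$. So the vector $(\pi(U^n_i))_i$ is dominated by a strategy, and $(\pi\otimes\pi)(W)\leq\sum_n\varepsilon2^{-n}=\varepsilon$. Hence $\ropt\geq1-\varepsilon$.

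Now send $(q,a)$ to the following random point of $U^n_{(q,a)}$. Take $y$ uniform on $J_{n,q}$, take $w$ independent and uniform on $[0,1]$, and put $z=w+e_{n,a}\bmod1$. This kernel maps strategies to couplings. Lemma~\ref{lem:transfer} gives $\rho^{(n)}=0$.

{\bf Part (b), necessity.} Suppose that $\mu_1$ and $\mu_2$ are not purely atomic. Choose Borel sets $E_1,E_2$ containing no atoms, with $\mu_1(E_1)=\mu_2(E_2)=\beta\in(0,1)$. Any two non-atomic standard Borel probability spaces are isomorphic \cite[Theorem 17.41]{Kec}. So we may identify $E_1$ and $E_2$, with their normalized measures, with the square and the interval of part (a). Use the cost $-\one_W$, evaluated on the first two components.

The law of the first two components under any coupling, restricted to $E_1\times E_2$, is dominated by $\beta$ times a coupling of the two Lebesgue measures. Hence $\ropt\geq-\beta^2\varepsilon$. Let $\pi_0$ couple the normalized restrictions of $\mu_1,\mu_2$ to the complements of $E_1,E_2$. The kernel
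\[
x\mapsto\big(\beta\delta_x+(1-\beta)\pi_0\big)\otimes\mu_3\otimes\dots\otimes\mu_m
\]
maps couplings to couplings. Part (a) and Lemma~\ref{lem:transfer} give $\rho^{(r)}\leq-\beta^2$ for all $r$.

{\bf Part (b), sufficiency.} Suppose that $\mu_2,\dots,\mu_m$ are purely atomic, and scale the cost so that $|c|\leq1$. Write $x=(y,z)$, where $y$ is the first component. Given $\eta>0$, there is a finite set $Z$ that contains $z$ with probability at least $1-\eta$ under every coupling. For $z,z'\in Z$, approximate $c((\cdot,z),(\cdot,z'))$ within $\eta/|Z|^2$ in $L^1(\mu_1\otimes\mu_1)$ by its averages over products of cells of one finite partition. Let $c'$ be the resulting cost, set to zero if $z\notin Z$ or $z'\notin Z$.

Under every $\bP\in\Pi_r$, including the powers of couplings, the first components of $X_1$ and $X_2$ have law $\mu_1\otimes\mu_1$. Therefore $|c(\bP)-c'(\bP)|\leq3\eta$. The cost $c'$ has finitely many distinct rows, so its hierarchy converges by Step 1. The limiting gap for $c$ is thus at most $6\eta$.\qed

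\section{The rate of convergence}

\subsection{Main results}

Let $N_r$ be the maximum, over $x_1,\dots,x_{2r}\in\cX$, of the number of distinct vectors $(\lfloor rc(x,x_i)\rfloor)_{i\leq2r}$ with $x\in\cX$. Put $L_r=1+\log N_r$.

\begin{theorem}\label{thm:rate}
There is a universal constant $C$ such that for every symmetric Borel cost $c:\cX^2\to[-1,1]$ and all integers $r,n\geq1$ and $k\geq Cr$,
\[
\frac{k}{Cn^2}\big(\Gamma_n-80\,\Gamma_k-4\big)\;\leq\;\err_r(c)\;\leq\;C\,(1+\Gamma_n)\Big(\frac{L_r}r+\frac1n\Big).
\]
The lower bound holds even if only finite systems of equality constraints are allowed.
\end{theorem}

\begin{corollary}\label{cor:exponent}
Suppose that $c$ has finite pseudo-dimension, or that $c$ is H\"older continuous and $\cX$ is bounded. Let $\alpha=\limsup_n\log(1+\Gamma_n)/\log n$.
\begin{enumerate}
\item[(a)] We have $\err_r(c)\leq r^{\alpha-1+o(1)}$. If $\alpha>0$, then $\limsup_r\log\err_r(c)/\log r=\alpha-1$.
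\item[(b)] If $\Gamma_n\asymp n^\alpha$ and $\alpha>0$, then $r^{\alpha-1}\lesssim\err_r(c)\lesssim(r/\log r)^{\alpha-1}$ for $r\geq2$.
\item[(c)] Let $c$ be a zero-one cost of finite VC dimension, and let $\disc_n$ be the largest discrepancy of its set system on at most $n$ points. Then $\alpha=\limsup_n\log(1+\disc_n)/\log n$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:spheres}
Let $\cX=\RR^d$ with $d\geq2$, and let $c(x,y)=\one\{|x-y|\leq1\}$. For $r\geq2$,
\[
r^{-\frac12-\frac1{2d}}\;\lesssim\;\err_r(c)\;\lesssim\;(r/\log r)^{-\frac12-\frac1{2d}}.
\]
\end{corollary}

{\bf Outline of the proof of Theorem~\ref{thm:rate}.}
\begin{itemize}
\item \textbf{Step 1.} The number $\Gamma_n$ controls the correlation of $c$ with any kernel that is small in both the cut norm and $L^2$.
\item \textbf{Step 2.} The error made by conditioning is close to such a kernel. This gives the upper bound.
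\item \textbf{Step 3.} Growth of $\Gamma_n$ produces many negative eigenvalues. From these we build a relaxed solution by averaging powers of \emph{signed} measures.
\end{itemize}

\subsection{Step 1: A sampling inequality}

For $\mu,\nu\in\cP(\cX)$ and $m\in L^2(\mu\otimes\nu)$, define the cut norm
\[
\|m\|_\square=\sup_{|f|,|g|\leq1}\iint f(x)g(y)m(x,y)\,d\mu(x)\,d\nu(y).
\]

\begin{lemma}\label{lem:sample}
For every $n$, we have $\iint c\,m\,d\mu\,d\nu\leq2\Gamma_n\big(\|m\|_\square+4\|m\|_2/\sqrt n\big)$.
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$ independently. The integral equals $n^{-2}\,\EE\sum_{i,j}c(x_i,y_j)m(x_i,y_j)$. By \eqref{eq:groth}, it is at most $2\Gamma_n\EE Z$, where
\[
Z=\sup_{b\in[-1,1]^n}\frac1n\sum_i|g_b(x_i)|,\qquad g_b=\frac1n\sum_jb_j\,m(\cdot,y_j).
\]
For a class of functions $g$ and independent uniform signs $\omega_i$, symmetrization and the contraction principle \cite[Chapters 4 and 6]{LT} give
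\begin{equation}\label{eq:contract}
\EE\sup_g\frac1n\sum_i|g(x_i)|\leq\sup_g\|g\|_{L^1(\mu)}+2\,\EE\sup_g\frac1n\sum_i\omega_ig(x_i).
\end{equation}
Apply this to the $g_b$, with the $y_j$ fixed. The last supremum equals $\frac1n\sum_j|\frac1n\sum_i\omega_im(x_i,y_j)|$, whose mean over all variables is at most $\|m\|_2/\sqrt n$. The other term is
\[
\sup_b\|g_b\|_{L^1(\mu)}=\sup_{|f|\leq1}\frac1n\sum_j\Big|\int f(x)m(x,y_j)\,d\mu(x)\Big|.
\]
Apply \eqref{eq:contract} to this expression, now in the variables $y_j$. The first term becomes $\|m\|_\square$. The last supremum becomes $\int|\frac1n\sum_j\omega_jm(x,y_j)|\,d\mu(x)$, whose mean is again at most $\|m\|_2/\sqrt n$.
\end{proof}

Let $s_1\geq s_2\geq\cdots$ be the singular values of the integral operator $c:L^2(\nu)\to L^2(\mu)$. Take $m=\sum_{j\leq k}u_j\otimes v_j$, summing over the leading pairs of singular functions. Then $\|m\|_\square\leq1$ and $\|m\|_2\leq\sqrt k$. Lemma~\ref{lem:sample} with $n=k$ gives
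\begin{equation}\label{eq:kyfan}
s_1+\dots+s_k\leq10\,\Gamma_k\qquad\text{for all }\mu,\nu\text{ and }k.
\end{equation}

\subsection{Step 2: The upper bound}

We may assume $r\geq6$, since $\err_r(c)\leq2$. Fix $\bP\in\Pi_r$, and put $t=\lfloor r/3\rfloor$ and $L=L_r$. Let $B$ be the set of the last $t$ indices, all of which exceed $5t$. Let $\cF_j$ be generated by $X_1,\dots,X_j$. Given $\cF_j$, let $\pi_j$ be the conditional law of one later coordinate, and let $P_j$ be that of two distinct later coordinates. Each $\pi_j$ is almost surely feasible.

[Finitely many classes]: Define the $\cF_t$-measurable map $\varphi(x)=(\lfloor rc(x,X_i)\rfloor)_{i\leq t}$. It splits $\cX$ into at most $N_r$ classes. Let $D$ be the maximum, over $x,x'$ in the same class, of the number of $i\in B$ with $\lfloor rc(x,X_i)\rfloor\neq\lfloor rc(x',X_i)\rfloor$.

Pair $[t]$ with $B$, and swap each pair of coordinates independently with probability $1/2$. This preserves $\bP$. Fix the sample, and fix two rounded rows that differ in exactly $j$ of these $2t$ positions. After swapping, all $j$ positions lie in $B$ with probability at most $2^{-j}$. Hence $\Pr(D\geq j)\leq N_r^22^{-j}$, and so $\EE D\leq3L$.

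For $t\leq j\leq5t$, the measure $\pi_j$ is the conditional mean of the empirical measure on $B$. Therefore, almost surely,
\begin{equation}\label{eq:classes}
|c(x,\pi_j)-c(x',\pi_j)|\leq\frac1r+\frac2t\,\EE[D\mid\cF_j]\qquad\text{whenever }\varphi(x)=\varphi(x').
\end{equation}

[Choosing how much to condition]: For a measure on $\cX^2$, let a prime denote its image under $(x,y)\mapsto(\varphi(x),y)$. For $t\leq j\leq4t$, the conditional entropies $H_j=H(\varphi(X_{2r})\mid\cF_j)$ lie in $[0,L]$. Their differences are conditional mutual informations:
\[
H_j-H_{j+1}=\EE\,\mathrm{KL}\big(P_j'\,\|\,(\pi_j\otimes\pi_j)'\big).
\]
Choose integers $s\in[t,2t)$ and $u\in[3t,4t)$ at which this difference is at most $L/t$. Put
\[
\mu=\pi_s,\qquad P=P_s=\EE[P_u\mid\cF_s],\qquad R=\EE[\pi_u\otimes\pi_u\mid\cF_s].
\]
Since $\pi_u$ is feasible,
\begin{equation}\label{eq:gap}
\ropt-c(\bP)\leq\EE\int c\,d(R-P).
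\end{equation}

All marginals of $P$ and $R$ equal $\mu$, and $\varphi$ takes finitely many values. So $P'$ and $R'$ have densities $p$ and $q$ with respect to $(\mu\otimes\mu)'$. The squared Hellinger distance is jointly convex and is at most the KL divergence. Hence $\EE\|\sqrt p-1\|_2^2\leq L/t$ and $\EE\|\sqrt p-\sqrt q\|_2^2\leq L/t$. It follows that
\begin{equation}\label{eq:hell}
\EE h^2\leq\frac{5L}t,\qquad\text{where }h^2:=\|\sqrt p-1\|_2^2+\|\sqrt q-1\|_2^2.
\end{equation}

[The cut norm]: Fix the values of $X_1,\dots,X_s$, and write $\EE_s$ for the conditional expectation. The remaining coordinates are exchangeable. For $|f|,|g|\leq1$, put
\[
\delta=\int f\otimes g\;d(P-R)=\EE_s\Cov\big(f(X_{2r-1}),g(X_{2r})\mid\cF_u\big).
\]
Let $\bar f$ and $\bar g$ be the averages of $f(X_i)$ and $g(X_i)$ over $i\in B$. Let $\tilde f$ be the average of $f(X_i)$ over $2t<i\leq3t$, which is $\cF_u$-measurable. Then
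\[
\EE_s\operatorname{Var}(\bar f\mid\cF_u)\leq\EE_s(\bar f-\tilde f)^2\leq4/t,
\]
because differences over disjoint pairs of exchangeable coordinates are orthogonal. The same holds for $\bar g$, so $|\EE_s\Cov(\bar f,\bar g\mid\cF_u)|\leq4/t$. This expected covariance equals $(1-1/t)\delta$ plus diagonal terms of total modulus at most $1/t$. Hence $|\delta|\leq5/(t-1)$, and so $\|q-p\|_\square\leq10/t$.

[Conclusion]: Still with $X_1,\dots,X_s$ fixed, identify each class with one of its points. Then $P'$ and $R'$ are measures on $\cX^2$. We have $\int c\,dP=\EE_s\,c(X_{s+1},\pi_{s+1})$ and $\int c\,dR=\EE_s\int c(x,\pi_u)\,d\pi_u(x)$. By \eqref{eq:classes}, passing from $P$ to $P'$, or from $R$ to $R'$, changes the integral of $c$ by at most $1/r+2\EE_sD/t$.

Let $m=(q-p)\one\{\max(p,q)\leq4\}$. Since $v\leq4(\sqrt v-1)^2$ for $v\geq4$,
\[
\|q-p-m\|_1\leq4h^2,\qquad\|m\|_\square\leq\frac{10}t+4h^2,\qquad\|m\|_2\leq4\|\sqrt q-\sqrt p\|_2\leq6h.
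\]
Lemma~\ref{lem:sample} now gives
\[
\int c\,d(R-P)\leq\frac2r+\frac{4\,\EE_sD}t+4h^2+2\Gamma_n\Big(\frac{10}t+4h^2+\frac{24h}{\sqrt n}\Big).
\]
Neither side depends on the points chosen in the classes. Use $2h/\sqrt n\leq h^2+1/n$ and take expectations. The upper bound follows from \eqref{eq:gap}, \eqref{eq:hell} and $\EE D\leq3L$.

\subsection{Step 3: The lower bound}

\begin{proposition}\label{prop:eigen}
Let $x_1,\dots,x_n\in\cX$, with repetitions allowed. Suppose that the matrix $A=(c(x_i,x_j))$ has at least $k+2$ eigenvalues that are at most $-\lambda<0$, where $k\geq Cr$. Then some finite system of equality constraints has $\ropt-\rho^{(r)}\geq k\lambda/(Cn^2)$.
\end{proposition}

\begin{proof}
In the span of the corresponding eigenvectors, choose a $k$-dimensional subspace $V$ orthogonal to $\one$ and $A\one$. Choose a linear bijection $T:\RR^k\to V$ with
\[
(Tv)^\top A\,(Tv)=-\lambda|v|^2/1024.
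\]
Then $|Tv|\leq|v|/32$.

[The constraints]: Let $\Theta=-\Theta$ be a finite set of unit vectors with $\max_{\theta\in\Theta}\langle\theta,v\rangle\geq|v|/2$ for all $v$. Choose distinct points $z_\theta\in\cX$, different from the $x_i$. For small $\varepsilon>0$, define signed measures of total mass one by
\[
\pi_v=\frac{1-\varepsilon}n\sum_{i=1}^n\big(1+(Tv)_i\big)\delta_{x_i}+\frac\varepsilon{|\Theta|}\sum_{\theta\in\Theta}\Big(1-\frac{8\langle\theta,v\rangle}{\sqrt k}\Big)\delta_{z_\theta},\qquad v\in\RR^k.
\]
They form an affine space of measures on a finite set. So finitely many linear equalities force $\pi\in\{\pi_v\}$. The measure $\pi_0$ is feasible. If $\pi_v$ is feasible, then its weights at the $z_\theta$ are nonnegative, which gives $|v|^2\leq k/16$. Uniformly for bounded $v$, as $\varepsilon\to0$,
\begin{equation}\label{eq:obj}
c(\pi_v,\pi_v)=\frac{\one^\top A\one}{n^2}-\frac{\lambda|v|^2}{1024\,n^2}+o(1).
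\end{equation}

[A random signed measure]: Let $v$ be standard Gaussian in $\RR^k$. The variances $\sigma_i^2$ of the $(Tv)_i$ are at most $1/1024$, and their sum is at most $k/1024$. By \v{S}id\'ak's inequality \cite{Sid} and Chebyshev's inequality,
\[
\Pr(\|Tv\|_\infty\leq1)\geq\prod_i\Pr(|(Tv)_i|\leq1)\geq\prod_i(1-\sigma_i^2)\geq e^{-k/512}.
\]
Let $\nu$ be the law of $v$ conditioned on this event. It is log-concave and has bounded support. The Gaussian tail bounds $\Pr(\langle\theta,v\rangle>\sqrt k/8)\leq e^{-k/128}$ and $\Pr(|v|^2\leq k/2)\leq e^{-k/16}$ give, for $k\geq12$,
\begin{equation}\label{eq:tails}
\nu\big(\langle\theta,v\rangle>\sqrt k/8\big)\leq e^{-k/256},\qquad\int|v|^2\,d\nu\geq k/4.
\end{equation}
Thus $\pi_v$ is typically infeasible, yet any one of its weights is negative with probability at most $e^{-k/256}$.

[The relaxed solution]: Put $\bP=\int\pi_v^{\otimes2r}\,d\nu(v)$. This is a symmetric signed measure of total mass one. If $g$ is the indicator of a tuple $(w_1,\dots,w_{2t})$, then the integral in (PSD) equals $\int p\,d\nu$, where
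\[
p(v)=\Big(\int f\,d\pi_v^{\otimes(r-t)}\Big)^2\prod_{l=1}^{2t}\pi_v(\{w_l\}).
\]
The polynomial $p$ has degree at most $2r$, and $\nu(p<0)\leq2re^{-k/256}$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:CW},
\[
\int p\,d\nu\geq\|p\|_1-2\|p\|_2\sqrt{\nu(p<0)}\geq\|p\|_1\big(1-2C_0^{2r}\sqrt{2r}\,e^{-k/512}\big)\geq0,
\]
provided that $k\geq Cr$ with $C$ large. This proves (PSD), and the case $t=r$ shows that $\bP$ is a probability measure.

Every $\pi_v$ satisfies the equality constraints and has mass one. Hence $\int(h_j(y_1)-b_j)\,\phi(y_2,\dots,y_{2r})\,d\bP(y)=0$ for all bounded $\phi$, which gives (Mar). Finally, $c(\bP)=\int c(\pi_v,\pi_v)\,d\nu$. By \eqref{eq:obj} and \eqref{eq:tails},
\[
\ropt-c(\bP)\geq\frac\lambda{1024\,n^2}\Big(\frac k4-\frac k{16}\Big)-o(1).
\]
A small enough $\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
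Let $M=(c(x_i,y_j))_{i,j\leq n}$ satisfy $\Delta:=\gamma_2(M)-80\Gamma_k-4>0$. If no such matrix exists, there is nothing to prove. Let $p,q$ attain the maximum in \eqref{eq:dual}. List each $x_i$ exactly $\lceil np_i\rceil$ times and each $y_j$ exactly $\lceil nq_j\rceil$ times, and pad the list to length $4n$. Let $A$ be the symmetric matrix of $c$ on this list.

One submatrix of $A$ has the same nonzero singular values as $(\sqrt{\lceil np_i\rceil\lceil nq_j\rceil}\,M_{ij})$. Hence $\|A\|_*\geq n\gamma_2(M)$. Since $\operatorname{tr}A\leq4n$, the moduli of the negative eigenvalues of $A$ sum to at least $n(\gamma_2(M)-4)/2$. By \eqref{eq:kyfan} for the empirical measure of the list, the $k$ largest of these sum to at most $40n\Gamma_k$. The others sum to at least $n\Delta/2$, and there are at most $4n$ of them.

So $A$ has at least $k$ eigenvalues that are at most $-\Delta/8$. Apply Proposition~\ref{prop:eigen} with $k-2$ and $4n$ in place of $k$ and $n$, and take the supremum over $M$.
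\end{proof}

\subsection{From factorization norms to exponents}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
A vector $(\lfloor rc(x,x_i)\rfloor)_{i\leq2r}$ is determined by the inequalities $c(x,x_i)\geq j/r$ with $|j|\leq r$. If the pseudo-dimension is finite, the Sauer--Shelah lemma therefore gives $L_r=O(\log r)$.

In the H\"older case, choose a Borel map $\phi:\cX\to\cX$ with $r^{O(1)}$ values such that $c'(x,y)=c(\phi(x),\phi(y))$ is uniformly within $1/r$ of $c$. Then $L_r(c')=O(\log r)$, $\Gamma_n(c')\leq\Gamma_n(c)$ and $\err_r(c)\leq\err_r(c')+2/r$. In both cases, the upper bounds in (a) and (b) follow from Theorem~\ref{thm:rate} with $n=\lceil r/\log r\rceil$.

For the lower bound in (b), take $k=\lceil Cr\rceil$ and $n=Kk$, with $K$ a large constant. For the one in (a), fix $0<\beta<\alpha$ and an integer $K$ with $K^\beta\geq160$. The sequence $a_j=\Gamma_{K^j}K^{-j\beta}$ is unbounded, so $a_{j+1}\geq\max(a_j,1)$ for infinitely many $j$. For such $j$, put $k=K^j$ and $n=Kk$. Then $\Gamma_n\geq160\,\Gamma_k$ and $\Gamma_n\geq n^\beta$. Theorem~\ref{thm:rate} gives $\err_r(c)\gtrsim r^{\beta-1}$ at $r=\lfloor k/C\rfloor$, with a constant independent of $j$. Let $\beta\to\alpha$.

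For (c), let $M$ be the matrix of distinct rows of $c$ on a set of at most $n$ points. It has $n^{O(1)}$ rows and rank at most $n$. By \eqref{eq:dual} and \eqref{eq:kyfan}, the largest $\gamma_2(M)$ among these matrices lies between $\Gamma_n$ and $10\Gamma_n$. The largest $\operatorname{herdisc}M$ is $\disc_n$. Now apply \eqref{eq:MNT}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spheres}]
The cost is semialgebraic. By Corollary~\ref{cor:exponent}(b), it suffices to show that $\Gamma_n\asymp n^{1/2-1/(2d)}$. Both directions use standard methods of geometric discrepancy \cite{Mat}.

[Upper bound]: Unit balls cut $O(m^d)$ subsets from any $m$ points. By Haussler's packing lemma \cite[Lemma 5.14]{Mat}, for any finitely supported probability measure $q$, a family of rows that is $\delta$-separated in $L^1(q)$ has $O(\delta^{-d})$ members. So for each $j$, all rows are within $O(j^{-1/(2d)})$ in $L^2(q)$ of a family of at most $j$ rows. Each weighted matrix in \eqref{eq:dual} is therefore within Frobenius distance $O(j^{-1/(2d)})$ of a matrix of rank at most $j$. Its $2j$-th singular value is $O(j^{-1/2-1/(2d)})$. Summing the first $n$ singular values gives $\Gamma_n\lesssim n^{1/2-1/(2d)}$.

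[Lower bound]: On $[0,4)^d$ with the uniform measure, the kernel $\sum_{z\in\{-4,0,4\}^d}c(x,y+z)$ acts by convolution on the torus $\RR^d/4\ZZ^d$. By \eqref{eq:kyfan} and the triangle inequality, its $n$ largest singular values sum to at most $3^d\cdot10\,\Gamma_n$. Its eigenvalues are the Fourier coefficients of the unit ball. By the asymptotics of Bessel functions, they equal
\[
a_d\,|\xi|^{-\frac{d+1}2}\Big(\cos\Big(\frac{\pi|\xi|}2-\frac{(d+1)\pi}4\Big)+O(|\xi|^{-1})\Big),\qquad\xi\in\ZZ^d\setminus\{0\},
\]
with $a_d>0$. If $\xi_1\geq|\xi|/2$, then $|\xi+e_1|-|\xi|\in[1/2,1]$. So the cosine has modulus at least $\sin(\pi/8)$ at one of $\xi$ and $\xi+e_1$. For large $R$, there are thus $\gtrsim R^d$ eigenvalues of modulus $\gtrsim R^{-(d+1)/2}$. Taking $R\asymp n^{1/d}$ gives $\Gamma_n\gtrsim n^{1/2-1/(2d)}$.
\end{proof}

\end{document}
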